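\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\renewcommand{\labelenumi}{(\alph{enumi})}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}
\newcommand{\D}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathtt{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Gap}{\operatorname{Gap}}

\begin{document}
\title{When is there a nearly best Metropolis--Hastings kernel?\\
Claws, stopping rules and NUTS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
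The theorem of Peskun and Tierney identifies the best way to accept a given
proposal. We ask whether there is also a best way to choose the proposal, the
auxiliary variables and the involution, once the set of permitted moves is
fixed. Call a kernel nearly best if its Dirichlet form dominates, up to a
constant factor, that of every invariant kernel making only permitted moves.
When each state has finitely many permitted moves, we prove that such a kernel
exists for every target, with a factor independent of the target, if and only
if the induced stars of the graph of moves have bounded size. The number of
moves need not be bounded. For moves along a trajectory, limited by a
terminating stopping rule which applies to all subwindows, we give an explicit
rejection-free kernel that is nearly best with an absolute, though large,
constant. It is a version of the No U-Turn Sampler (NUTS) which doubles
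probability mass instead of the number of steps. Standard NUTS satisfies the
same bound, multiplied by the largest density ratio within a permitted window,
and this dependence is sharp. All comparisons are per iteration, and none
requires regularity of the target.
\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that we wish to sample from a distribution $\pi$ by simulating a Markov
chain which leaves it invariant. \citet{ALL} show that a very wide range of
kernels used for this purpose, from the Metropolis--Hastings (MH) kernel to
delayed rejection and the No U-Turn Sampler of \citet{HG}, are determined by
three objects: an extended distribution, an involution and an acceptance
function. The last of these has a best choice, which minimizes the asymptotic
variance of all ergodic averages at once \citep{Peskun,Tierney}. For the first
two, \citet{ALL} leave the question of optimality open, and they doubt that
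theory is ready to guide the choice.

The question only has content if something is held fixed, since independent
sampling is itself an MH kernel. We fix the set of states that may be reached in
one step. For NUTS, these are the states of the leapfrog trajectory that precede
a U-turn. The remaining choices are all left free: how probable each move is, in
which order moves are tried, and through which auxiliary variables invariance is
enforced. Different functions will favour different choices. We want to know
whether a single kernel can be within a constant factor of the best for all
functions simultaneously, and if so how to simulate it.

\subsection{Contributions}

Our first result, Theorem~\ref{thm:main}, settles the existence question for
locally finite graphs of moves on a standard Borel space. Let $t$ be the largest
number of states which can all be reached from one state, while no two of them
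can be reached from each other. If $t<\infty$ then every target admits a
reversible kernel whose Dirichlet form dominates those of all its competitors up
to a factor depending only on $t$. For some targets the factor must be at least
$t$, so the condition is necessary. Our general upper bound is $t^{O(t)}$ as
$t\to\infty$. On a space with $n$ points we also obtain $O(t\log^3n)$, which
determines the best factor, in the worst case over targets, up to logarithms.

Our second result is constructive. It concerns moves along a trajectory, which
may be deterministic or Markovian, limited by a terminating stopping rule that
forbids every window containing a forbidden one. Theorem~\ref{thm:mass} shows
that a NUTS-like kernel which doubles the mass of its window is within an
absolute factor of every kernel that obeys the rule and preserves the law of the
trajectory. A competitor may inspect the whole infinite trajectory and may be
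designed for the function of interest. Our kernel simulates one permitted window
and one further state.

Theorem~\ref{thm:nuts} gives the same conclusion for standard NUTS, at the price
of a factor $\Delta$ bounding density ratios within permitted windows. This
factor is unavoidable. By contrast, the natural alternative to doubling, which
builds a window around each end of the move and applies an MH correction, can
lose an unbounded factor even when $\Delta=1$. Random doubling was introduced to
obtain reversibility, and these results show that it also has an optimality
property.

Three limitations should be kept in mind. The constants are explicit but large.
Kernels are compared per iteration, and a competitor which makes only short
moves may be cheaper to simulate. Finally, nonreversible competitors are allowed
in the comparison of Dirichlet forms, but the consequences for asymptotic
variances concern reversible ones.

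\subsection{Optimal kernels in the literature}

The ordering of \citet{Peskun} and \citet{Tierney} was extended to a class of
nonreversible kernels by \citet{AL}. With several candidates there is in general
no exactly best selection rule; see \citet{Tjelmeland} and the discussion in
\citet{PZ}, who bound the gain from $K$ candidates by a factor $K$.
\citet{Zanella} proves asymptotic optimality of locally balanced proposals
within a family of informed MH kernels. The fastest mixing Markov chain problem
\citep{BDX,Roch,OZ} optimizes over all reversible kernels on a graph, but for a
single spectral criterion. We know of no earlier characterization of the graphs
on which all functions can be served at once.

Windows and doubling go back to \citet{Neal94,Neal03}, and we use the abstract
formulation of \citet[Section~5]{ALL}. Convergence of NUTS has been studied
under conditions on the potential by \citet{Durmus}, \citet{Gruffaz} and
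\citet{Bala}, and for Gaussian targets by \citet{BO} and \citet{Ober}.
\citet{GIST} give another general approach to adapting the length of a
trajectory. Our results do not say that the U-turn rule is a good rule, and
\citet{Ober} shows that it can stop too early. They bound what any other method
could gain while obeying it.

The proofs adapt several known ideas: greedy weighted matching, the sparse
covers of \citet{AP}, the pointwise gradients of \citet{Hajlasz}, and chains of
Whitney type for passing from local to global pointwise inequalities, as in
\citet{KS}. Representing states by intervals with lengths given by their weights
is also familiar; see e.g.\ \citet{ST}.

\subsection{Notation and definitions}

\begin{itemize}
\item Spaces are standard Borel and functions are Borel. We write
$\iv{a,b}=\{a,\ldots,b\}$, $a\wedge b=\min\{a,b\}$, $2^{-\infty}=0$ and
$\max\emptyset=0$. For a vector, $|\cdot|$ is the Euclidean norm.
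\item $\mu^\phi$ is the image of a measure $\mu$ under $\phi$, and $p\cdot\mu$
is the measure with density $p$ with respect to $\mu$.
\item For a $\mu$-invariant kernel $P$ and $f\in L^2(\mu)$, the Dirichlet form is
\[
\D(f,P)=\frac12\int\mu(\dd x)P(x,\dd y)\{f(y)-f(x)\}^2 .
\]
For reversible $P$, $\var(f,P)\in[0,\infty]$ is the asymptotic variance of
ergodic averages of $f$, and $\Gap(P)=\inf_f\D(f,P)/\var_\mu(f)$.
\item In a graph, $x\sim y$ means that $x$ and $y$ are adjacent, and $x\simeq y$
that they are adjacent or equal. A set is independent if no two of its points
are adjacent. If $B$ is a maximal independent subset of $S$, then each $y\in S$
satisfies $y\simeq b$ for some $b\in B$.
\end{itemize}

\section{Motivating examples}\label{sec:motivation}

Let $\mu$ be uniform on the vertices of a finite graph, and consider invariant
kernels which either stay put or move along an edge. If all degrees are at most
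$K$, the kernel which moves to each neighbour with probability $1/K$ has a
Dirichlet form at least $1/K$ times that of any other. Three examples show that
the degree is nevertheless the wrong measure of difficulty.

\begin{example}[A clique]
If all moves are permitted then $\D(f,P)\le2\var_\mu(f)$ for every invariant
$P$. Independent sampling has Dirichlet form $\var_\mu(f)$, so it is within a
factor $2$ of the best for every $f$, however large the degree.
\end{example}

\begin{example}[A star]\label{eg:star}
Let a centre $o$ be joined to leaves $y_1,\ldots,y_s$, with no other edges. By
invariance the flow out of $y_i$ equals the flow into it, so
$\D(\mathbf 1_{\{y_i\}},P)=\mu(o)P(o,y_i)$. For any $P$ this is at most
$\mu(o)/s$ for some $i$. The kernel which swaps $o$ and $y_i$ achieves $\mu(o)$.
Hence every kernel loses a factor $s$ on some function.
\end{example}

\begin{example}[A bridge]\label{eg:bridge}
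Let $\iv{1,n}$ and $\iv{n+1,2n}$ be cliques, joined by the edge $\{n,n+1\}$.
The MH kernel which proposes uniformly from $\{y:y\simeq x\}$ moves from $n$ to
$n+1$ with probability $1/(n+1)$. It loses a factor $n+1$ to the swap of these
two states on the indicator of $\iv{1,n}$. Unlike the loss in
Example~\ref{eg:star}, this one can be avoided by a better kernel, as we show
next.
\end{example}

\section{General graphs of moves}

\subsection{An abstract characterization}

\begin{defn}[Move graph]
A move graph $G$ on $E$ is a symmetric, irreflexive Borel relation $\sim$, with
at least one edge, in which every point has finitely many neighbours. For a
probability measure $\mu$, $\mathcal P(\mu,G)$ is the set of $\mu$-invariant
kernels $P$ such that $P(x,\{y:y\simeq x\})=1$ for $\mu$-almost every $x$.
\end{defn}

As in \citet{ALL}, $E$ will often be an extended space carrying velocities,
candidates or whole trajectories, and $\pi$ a marginal of $\mu$. Local
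finiteness then means that finitely many moves remain once these auxiliary
variables have been drawn.

\begin{defn}[$C$-optimal kernel]
A kernel $P_\star\in\mathcal P(\mu,G)$ is $C$-optimal if
\[
\D(f,P)\le C\,\D(f,P_\star),\qquad f\in L^2(\mu),\ P\in\mathcal P(\mu,G).
\]
\end{defn}

\begin{defn}[Claw number]
The claw number $t(G)$ is the supremum, over $x\in E$, of the size of an
independent set of neighbours of $x$. Equivalently, it is the supremum of the
number of leaves of an induced star.
\end{defn}

The proofs of the results in this section are in Appendix~\ref{app:general}.

\begin{thm}\label{thm:main}
Let $G$ be a move graph on $E$ and let $t=t(G)$.
\begin{enumerate}
\item If $t<\infty$, every $\mu$ admits a reversible $C$-optimal kernel with
$C=2^{10}\,t^3(t+1)^t$.
\item If $E$ has $n<\infty$ points, every $\mu$ admits a reversible $C$-optimal
kernel with $C=2^{14}\,t\,\lceil\log_2n\rceil^3$.
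\item For every positive integer $s\le t$, there is a $\mu$ which admits no
$C$-optimal kernel with $C<s$.
\end{enumerate}
In particular, there is a finite $C$ such that every $\mu$ admits a $C$-optimal
kernel if and only if $t(G)<\infty$.
\end{thm}

\begin{rem}[Variances and gaps]\label{rem:variance}
If $P$ and $P_\star$ are $\mu$-reversible and
$\D(\cdot,P)\le C\,\D(\cdot,P_\star)$, then
\begin{equation}\label{eq:variance}
\Gap(P_\star)\ge\Gap(P)/C,\qquad
\var(f,P_\star)\le C\var(f,P)+(C-1)\var_\mu(f)
\end{equation}
for all $f\in L^2(\mu)$; see \citet{CPS} and \citet[Lemma~32]{ALV}. Suppose that
the auxiliary variables are redrawn from their conditional distribution before
each step. The Dirichlet form of the resulting $\pi$-reversible kernel is the
restriction of the extended one to functions of the original state. Hence
\eqref{eq:variance} also holds for these marginal kernels.
\end{rem}

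\begin{example}
Two cliques joined by any set of edges have $t\le2$, which covers
Example~\ref{eg:bridge}. If $E$ is a finite subset of $\mathbb R^d$ and moves of
length at most $r$ are permitted, comparing volumes gives $t\le3^d$. In both
cases the factor in Theorem~\ref{thm:main}(a) is bounded independently of the
number of states and of the target.
\end{example}

\subsection{Delayed rejection, anchors and splitting}\label{sec:tools}

We now describe the three steps behind the upper bounds. We use two facts from
\citet[Section~4]{KST}: a locally finite Borel graph has a Borel proper
colouring with countably many colours, and it has a Borel maximal independent
set. Colouring the line graph gives Borel involutions $\phi_1,\phi_2,\ldots$
such that $\phi_n(x)\simeq x$ and each edge is of the form $\{x,\phi_n(x)\}$ for
exactly one $n$.

We may and do assume that each $\mu^{\phi_n}$ is equivalent to $\mu$. Indeed,
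let $\bar\mu$ be a mixture, with positive weights, of the images of $\mu$ under
the countable group generated by the $\phi_n$. The set
$E_0=\{\dd\mu/\dd\bar\mu>0\}$ has full $\mu$-measure, so invariant kernels
almost surely do not leave it. Replace $G$ by the graph induced on $E_0$, and
let $\phi_n$ fix the points that it previously mapped outside $E_0$. The
required equivalence then follows from the quasi-invariance of $\bar\mu$, and
the claw number has not increased.

Let $\mathcal K$ be the set of kernels
\[
\Pi(x,\cdot)=\sum_{n\ge1}p_n(x)\,\delta_{\phi_n(x)}
+\Big\{1-\sum_{n\ge1}p_n(x)\Big\}\delta_x,
\]
where $p_n\ge0$ vanishes at the fixed points of $\phi_n$, $\sum_np_n\le1$, and
$p_n\cdot\mu$ is invariant under $\phi_n$. These are reversible members of
$\mathcal P(\mu,G)$. Each is an MH kernel in the sense of \citet{ALL}, with
auxiliary variable $n$, involution $(x,n)\mapsto(\phi_n(x),n)$ and acceptance
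ratio one, where $\phi_0=\mathrm{Id}$ accounts for the last term. The kernels of
Theorem~\ref{thm:main} will belong to $\mathcal K$.

Fix finitely many functions and collect them in a vector $F=(f_1,\ldots,f_K)$.
The first step applies deterministic delayed rejection
\citep[Section~7.2]{ALL}, trying first the moves which change $F$ the most.

\begin{lem}\label{lem:greedy}
Suppose that $F$ takes finitely many values, any two within distance $1$. There
are $\Pi\in\mathcal K$ and a function $j\colon E\to\{0,1,\ldots,\infty\}$ taking
finitely many values such that $\sum_k\D(f_k,\Pi)\ge\mu(4^{-j})/8$ and, outside
a null union of connected components of $G$,
\begin{equation}\label{eq:levels}
|F(x)-F(y)|\le2^{-(j(x)\wedge j(y))},\qquad x\sim y.
\end{equation}
\end{lem}

Inequality \eqref{eq:levels} shows that no single competitor does much better
than $\Pi$ for the vector $F$. The difficulty is that each coordinate may have
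its own competitor. On a clique of points with equal $j$, one would compare all
points with a common reference point. The second step finds a substitute for
this point.

\begin{defn}[Anchors]
A graph has $(N,L)$-anchors if there is a Borel assignment of sets $A(x)$, each
consisting of at most $N$ points within graph distance $L$ of $x$, such that
$A(x)\cap A(y)\ne\emptyset$ whenever $x\sim y$.
\end{defn}

\begin{lem}\label{lem:anchors}
A locally finite Borel graph with claw number at most $t$, where
$1\le t<\infty$, has $((t+1)^t,t)$-anchors.
\end{lem}

The third step divides the bound \eqref{eq:levels} among the coordinates, with a
loss that does not depend on their number.

\begin{lem}\label{lem:split}
Suppose that $t(G)\le t<\infty$ and that every subgraph induced on a Borel set
has $(N,L)$-anchors, where $t,N,L\ge1$. If $j$ takes finitely many values and
\eqref{eq:levels} holds on every edge, there are functions $h_1,\ldots,h_K\ge0$
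such that
\[
|f_k(x)-f_k(y)|\le h_k(x)+h_k(y)\quad(x\sim y),\qquad
\sum_kh_k^2\le64\,tNL^2\,4^{-j}.
\]
\end{lem}

Convexity and compactness then give one kernel for all functions. That last
argument proves existence only, so we turn to a setting where an explicit kernel
is available.

\section{Stopping rules and NUTS}

\subsection{Trajectories and hereditary rules}

We adopt the setting of \citet[Section~5.2]{ALL}. The target $\pi$ on
$\mathsf Z$ has a finite density $\varpi$ with respect to a $\sigma$-finite
measure $\nu$, and $Q,Q^*$ are Markov kernels such that
\[
\nu(\dd z)Q(z,\dd z')=\nu(\dd z')Q^*(z',\dd z).
\]
From $z_0$, a trajectory $\Z=(z_i)_{i\in\mathbb Z}$ is generated forwards with
$Q$ and backwards with $Q^*$. Let $\Lambda$ be its law when $z_0\sim\pi$, and
let $\bar\Lambda$ be the measure obtained on replacing $\pi$ by $\nu$. Then
$\Lambda=\varpi(z_0)\cdot\bar\Lambda$, and $\bar\Lambda$ is invariant under the
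shifts $(\theta^k\Z)_i=z_{i+k}$.

\begin{defn}[Hereditary rule]
A hereditary rule is a Borel set $\A$ of finite sequences of states which
contains all sequences of length one, and all contiguous subsequences of its
members. Its members are called admissible, and a window $\iv{a,b}$ is
admissible if $(z_a,\ldots,z_b)\in\A$. The rule is terminating if,
$\Lambda$-almost surely, only finitely many admissible windows contain $0$.
\end{defn}

\begin{defn}[Kernels obeying a rule]
Let $\varsigma(\cdot\,;\Z)$ be a distribution on $\mathbb Z$ depending
measurably on the whole trajectory. Suppose that, when $\Z\sim\Lambda$ and
$k\sim\varsigma(\cdot\,;\Z)$, the window with endpoints $0$ and $k$ is almost
surely admissible and $\theta^k\Z\sim\Lambda$. The kernel from $z_0$ to $z_k$ is
then said to obey $\A$. We write $\mathcal T(\A)$ for the set of such kernels.
\end{defn}

The index $k=0$ accounts for rejection. The invariance condition holds for every
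MH kernel based on the involution $(\Z,k)\mapsto(\theta^k\Z,-k)$, whatever
further auxiliary variables it uses. When $Q$ and $Q^*$ are given by an
invertible map and its inverse, the condition is simply $\pi$-invariance.

\begin{example}[The U-turn rule]\label{eg:uturn}
In Hamiltonian Monte Carlo, $z=(x,p)$, $\nu$ is Lebesgue measure and $Q$ applies
one leapfrog step. Indices $a<b$ make a U-turn if $(x_b-x_a)^\top p_a<0$ or
$(x_b-x_a)^\top p_b<0$. The sequences in which no pair of indices makes a U-turn
form a hereditary rule. It remains hereditary if we also bound the density
ratios, or the length. A bound on the length makes it terminating.
\end{example}

If $0<a<b$ and $\iv{0,b}$ is admissible then so is $\iv{a,b}$, and similarly on
the left of $0$. The graph of admissible moves therefore has claw number at most
$2$, and Theorem~\ref{thm:main} suggests looking for a kernel which is optimal
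up to an absolute constant.

\subsection{Doubling the mass}

Lay the states of $\Z$ along the real line as consecutive intervals
$J_i=[y_i,y_{i+1})$, where $y_0=0$ and $y_{i+1}-y_i=\varpi(z_i)$. Call a real
interval admissible if it lies in $J_a\cup\cdots\cup J_b$ for some admissible
window $\iv{a,b}$.

A random dyadic grid is a nested family of partitions of $\mathbb R$ into
half-open cells of length $2^n$, $n\in\mathbb Z$, whose law is invariant under
translations. To simulate the cells containing a point, place one cell at a
uniform offset around it. Smaller cells are found by halving, and larger ones by
doubling to the left or right with equal probability.

\begin{algo}[To sample from $P_{\mathrm{mass}}(z_0,\cdot)$]\label{alg:mass}
\leavevmode
\begin{enumerate}
\item[1.] Draw $u$ uniformly from $J_0$ and, lazily, an independent random
dyadic grid. Let $W$ be the largest cell with $u\in W\subset J_0$.
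\item[2.] Let $W'$ be the parent cell of $W$. Extend the trajectory one state at
a time, on the side where $W'$ extends $W$, until $W'$ is covered or the
simulated window ceases to be admissible.
\item[3.] If the simulated window is still admissible, set $W\leftarrow W'$ and
go to 2.
\item[4.] Draw $v$ uniformly from $W$ and output the state $z_k$ for which
$v\in J_k$.
\end{enumerate}
\end{algo}

The final $W$ is the largest admissible cell containing $u$. All the simulated
states but the last belong to one admissible window. Any fixed multiple of
$\varpi$ may be used, since this only changes the unit of length. The proofs for
this section are in Appendix~\ref{app:nuts}.

\begin{thm}\label{thm:mass}
For any $(\pi,\nu,Q,Q^*)$ as above and any terminating hereditary rule $\A$, the
kernel $P_{\mathrm{mass}}$ is $\pi$-reversible, obeys $\A$, and satisfies
\[
\D(f,P)\le2800\,\D(f,P_{\mathrm{mass}}),\qquad f\in L^2(\pi),\ P\in\mathcal T(\A).
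\]
\end{thm}

No assumption is made on $\varpi$. For instance, it may vanish along parts of
the trajectory, as happens when the target is uniform on a slice. For the rule
of Example~\ref{eg:uturn}, checking admissibility takes a quadratic number of
inner products but no additional gradient evaluations.

\subsection{Doubling the number of steps}

We recall the NUTS-like kernel of \citet[Section~5.4]{ALL} in an equivalent
form. The random directions of doubling determine nested partitions of
$\mathbb Z$ into blocks of $2^n$ consecutive integers, $n\ge0$, whose law is
shift invariant. A test flags certain sequences of lengths $2,4,8,\ldots$. The
window of an index is the largest block which contains it and has no flagged
proper sub-block. We assume that the window of $0$ is almost surely finite. The
kernel $P_{\mathrm{NUTS}}$ selects $z_k$ from this window with probability
proportional to $\varpi(z_k)$.

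\begin{thm}\label{thm:nuts}
Let $\A$ be a hereditary rule such that no admissible sequence is flagged. Let
$P\in\mathcal T(\A)$ and $f\in L^2(\pi)$.
\begin{enumerate}
\item If $\varpi(z)\le\Delta\varpi(z')$ for any two entries $z,z'$ of any
admissible sequence, then
\[
\D(f,P)\le2800\,\Delta\,\D(f,P_{\mathrm{NUTS}}).
\]
\item If $\iv{-4|k|,4|k|}$ is almost surely admissible for the index $k$
selected by $P$, then without any condition on $\varpi$,
\[
\D(f,P)\le4\,\D(f,P_{\mathrm{NUTS}}).
\]
\item For every $\Delta\ge1$ there is an instance of (a) with
$\D(f,P)\ge(\Delta/2)\,\D(f,P_{\mathrm{NUTS}})>0$.
\end{enumerate}
\end{thm}

Part (b) is elementary, and concerns competitors which stop well short of what
the rule allows. Part (a) covers those which go all the way. Since NUTS tests
only aligned blocks, it may also make some moves that $\A$ forbids.

\begin{example}[Hamiltonian Monte Carlo]
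Take any target and step size for which the leapfrog map is defined, and run
NUTS with full momentum refreshment and at most $2^n$ states per window.
Consider a kernel on the same trajectories which is reversible for the joint
target. Suppose that the window between the ends of each of its moves has fewer
than $2^n$ states, no U-turn, and energy range at most $\log\Delta$. Then the
two position chains satisfy \eqref{eq:variance}, with NUTS in the role of
$P_\star$ and $C=2800\Delta$. NUTS does not need to know $\Delta$.
\end{example}

\begin{rem}\label{rem:bps}
Parts (a) and (b) also hold when the index is chosen by biased progressive
sampling \citep{HG,Betancourt}, because this can only increase the Dirichlet
form. A short verification is given at the end of Appendix~\ref{app:nuts}.
\end{rem}

\subsection{Other uses of stopping times}

\begin{example}[Two windows and an MH correction]
Given a hereditary rule, one could propose from all the states that can be
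reached admissibly, with probabilities proportional to $\varpi$, and then apply
an MH correction. This is in the spirit of the random windows of
\citet[Section~5.2]{ALL} and of \citet{GIST}. Let $Q$ be the cyclic shift on
$\iv{1,2n}$ and $\pi$ uniform. Admit the contiguous subsequences of
$(1,\ldots,n)$, $(n,n+1)$ and $(n+1,\ldots,2n)$. We recover
Example~\ref{eg:bridge}, so this kernel loses a factor $n+1$, while both
doubling kernels lose at most a constant. The short windows which doubling
produces near a barrier are what allow it to cross.
\end{example}

\begin{example}[Stopping times without heredity]
\citet[Section~5.2]{ALL} also consider windows $\iv{-\tau,\tau}$ for a general
stopping time $\tau$. A reversible kernel can then move by $k$ only if
$|k|\le\tau(\Z)\wedge\tau(\theta^k\Z)$. Let $Q$ be the shift on the integers
modulo $3^{n+1}$, and let $\tau$ depend only on $z_0$, with $\tau(0)=3^n$ and
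$\tau(3^i)=3^i$ for $i\in\iv{0,n}$. The states $0,1,3,\ldots,3^n$ induce a star
with $n+1$ leaves. For $\pi$ uniform on them, Example~\ref{eg:star} shows that
every kernel making only these moves loses a factor $n+1$ on some function.
Heredity therefore cannot be dropped from Theorem~\ref{thm:mass}, whichever
algorithm is used.
\end{example}

\appendix
\section{Proofs}

\subsection{General graphs of moves}\label{app:general}

Choices from finite sets are made using a fixed Borel linear order on $E$, so
that all the objects constructed below are Borel.

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Say that an edge $\{x,y\}$ has level $i\ge0$ if
$2^{-i-1}<|F(x)-F(y)|\le2^{-i}$. Only finitely many levels occur. Let
$\phi_{i,n}$ be the involution which agrees with $\phi_n$ at those $x$ for which
$\{x,\phi_n(x)\}$ is an edge of level $i$, and fixes all other points.

Start with $\beta\equiv1$, which represents the probability of not yet having
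moved. Process the levels in increasing order and, within level $i$, the
involutions $\phi=\phi_{i,n}$ for $n=1,2,\ldots$. With $r=\dd\mu^\phi/\dd\mu$,
set
\[
p_{i,n}=\mathbf 1_{\{x:\phi(x)\ne x\}}\,\{\beta\wedge(r\cdot\beta\circ\phi)\},
\]
and replace $\beta$ by $\beta-p_{i,n}$. By local finiteness, $\beta(x)$ changes
only finitely often for each $x$. The measure $p_{i,n}\cdot\mu$ is the minimum
of $\beta\cdot\mu$ and $(\beta\cdot\mu)^\phi$, restricted to the points moved by
$\phi$, so it is $\phi_n$-invariant. Hence $p_n=\sum_ip_{i,n}$ defines a kernel
$\Pi\in\mathcal K$.

Since $r\cdot r\circ\phi=1$ almost everywhere, after processing $\phi$ we have
$\beta(x)\wedge\beta(\phi(x))=0$ for almost every $x$ moved by $\phi$. This
remains true as $\beta$ decreases further. The connected components meeting any
of the exceptional sets form a null set, because the $\phi_n$ preserve null
sets. Discard them.

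Let $j(x)$ be the first level at the end of which $\beta(x)=0$, and
$j(x)=\infty$ if there is none. An edge $\{x,y\}$ of level $i$ has
$j(x)\wedge j(y)\le i$, which gives \eqref{eq:levels}. If $j(x)<\infty$ then
$\Pi(x,\cdot)$ is concentrated on edges of level at most $j(x)$. Therefore
$\sum_k\D(f_k,\Pi)\ge\frac12\mu(4^{-j-1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Put $A_0(x)=\{x\}$. At stage $s\in\iv{1,t}$, call an edge $\{x,y\}$ open if
$A_{s-1}(x)\cap A_{s-1}(y)=\emptyset$. Let $M$ be a Borel maximal independent
set in the graph of open edges. Let $M(x)$ consist of the points of $M$ which
equal $x$ or are joined to $x$ by an open edge. This set is nonempty, and equals
$\{x\}$ if $x\in M$. Let $B(x)$ be a maximal subset of $M(x)$ which is
independent in the \emph{original} graph. It has between $1$ and $t$ elements.
Choose $c_s(x)\in B(x)$ and define
\[
A_s(x)=A_{s-1}(x)\cup\bigcup_{b\in B(x)}A_{s-1}(b).
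\]
By induction, $A_s(x)$ has at most $(t+1)^s$ points, all within distance $s$ of
$x$. We claim that
\begin{equation}\label{eq:claim}
y\simeq c_s(x)\quad\Longrightarrow\quad A_s(x)\cap A_s(y)\ne\emptyset.
\end{equation}
Write $c=c_s(x)$. As $A_{s-1}(c)\subset A_s(x)$, it suffices to show that
$A_{s-1}(c)$ meets $A_s(y)$. This is clear if $y=c$ or if $\{y,c\}$ is not open.
Otherwise $c\in M(y)$, so $c\simeq b$ for some $b\in B(y)$. Both $b$ and $c$ lie
in $M$, so they are not joined by an open edge. Thus $A_{s-1}(c)$ meets
$A_{s-1}(b)\subset A_s(y)$, proving \eqref{eq:claim}.

Suppose now that $x\sim y$ and $A_t(x)\cap A_t(y)=\emptyset$. By
\eqref{eq:claim}, $y\not\simeq c_s(x)$ for every $s$. In particular
$c_s(x)\ne x$, so $\{x,c_s(x)\}$ is an edge which is open at stage $s$. For
$s'<s$ we then have $A_{s'}(x)\cap A_{s'}(c_s(x))=\emptyset$, and
\eqref{eq:claim} gives $c_s(x)\not\simeq c_{s'}(x)$. Hence
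$c_1(x),\ldots,c_t(x),y$ are $t+1$ distinct, pairwise nonadjacent neighbours of
$x$. This is a contradiction, so $A_t$ is the required assignment.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $m\ge1$ be the integer with $2\sqrt t\le2^m<4\sqrt t$. For $i\ge0$, let
$A^{(i)}$ be $(N,L)$-anchors for the subgraph induced on $\{i\le j<i+m\}$. By
\eqref{eq:levels},
\begin{equation}\label{eq:anchor-distance}
|F(x)-F(a)|\le L\,2^{-i},\qquad a\in A^{(i)}(x).
\end{equation}
For $j(x)<\infty$, let $A(x)$ be the union of the $A^{(i)}(x)$ over $i\ge0$ with
$j(x)-m<i\le j(x)$. Let $B(x)$ be a maximal independent subset of
$\{y\sim x:j(y)\ge j(x)+m\}$. It has at most $t$ points. Set $h_k(x)=0$ if
$j(x)=\infty$, and define by downward induction on $j(x)$
\[
h_k(x)=\max_{a\in A(x)}|f_k(x)-f_k(a)|
+\max_{b\in B(x)}\big\{|f_k(x)-f_k(b)|+h_k(b)\big\}.
\]

We prove the inequality on an edge $\{x,y\}$ by downward induction on
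$j(x)\wedge j(y)$, assuming $j(x)\le j(y)$. If $j(x)=\infty$ then $F(x)=F(y)$.
If $j(y)<j(x)+m<\infty$, the sets $A^{(j(x))}(x)\subset A(x)$ and
$A^{(j(x))}(y)\subset A(y)$ share a point, and the triangle inequality applies.
In the remaining case $y\simeq b$ for some $b\in B(x)$, and
$j(b)\wedge j(y)>j(x)$. The induction hypothesis gives
\[
|f_k(x)-f_k(y)|\le|f_k(x)-f_k(b)|+h_k(b)+h_k(y)\le h_k(x)+h_k(y).
\]

Let $h=(h_1,\ldots,h_K)$ and $R=8L\sqrt{tN}$. We show that
$|h(x)|\le R\,2^{-j(x)}$, again by downward induction. Bound each maximum by the
square root of a sum of squares, and use Minkowski's inequality,
\eqref{eq:levels} and \eqref{eq:anchor-distance}. With $j=j(x)<\infty$,
\begin{align*}
|h(x)|&\le\Big(NL^2\sum_{i>j-m}4^{-i}\Big)^{1/2}+\sqrt t\,2^{-j}
+\sqrt t\,R\,2^{-j-m}\\
&\le\Big(\frac4{\sqrt3}L\sqrt{tN}+\sqrt t+\frac R2\Big)2^{-j}\le R\,2^{-j}.
\qedhere
\end{align*}
\end{proof}

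\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (c) follows from Example~\ref{eg:star}, with $\mu$ uniform on an induced
star having $s$ leaves.

Suppose that $t<\infty$ and that all subgraphs induced on Borel sets have
$(N,L)$-anchors. We show that $\mathcal K$ contains a $C$-optimal kernel with
$C=2^{10}tNL^2$. Let $S(f)=\sup\{\D(f,P):P\in\mathcal P(\mu,G)\}$, and let
$f_1,\ldots,f_K$ be simple functions. After multiplying them by a common
constant, we may apply Lemma~\ref{lem:greedy}, and then Lemma~\ref{lem:split}
outside the exceptional components. By invariance, any $P\in\mathcal P(\mu,G)$
satisfies
\[
\D(f_k,P)\le\frac12\int\mu(\dd x)P(x,\dd y)\{h_k(x)+h_k(y)\}^2\le2\mu(h_k^2).
\]
Consequently there is $\Pi\in\mathcal K$ such that
\begin{equation}\label{eq:sum}
\sum_kS(f_k)\le128\,tNL^2\mu(4^{-j})\le C\sum_k\D(f_k,\Pi).
\end{equation}
The inequality between the outer terms is unaffected by the rescaling.

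Identify $\Pi\in\mathcal K$ with $(p_n)_{n\ge1}$, and use the product of the
weak-$*$ topologies on the unit ball of $L^\infty(\mu)$. The constraints defining
$\mathcal K$ are closed and convex; the invariance constraint reads
$\mu(p_n\{g-g\circ\phi_n\})=0$ for all bounded $g$. So $\mathcal K$ is compact
and convex. For bounded $f$, the affine map
\[
\Pi\mapsto\D(f,\Pi)=\frac12\sum_n\mu\big(p_n\{f\circ\phi_n-f\}^2\big)
\]
is continuous. Indeed each term is continuous, and the terms with $n>n_0$
contribute at most
$2\|f\|_\infty^2\,\mu\{x:\phi_n(x)\ne x\text{ for some }n>n_0\}$. This tends to
zero by local finiteness.

It follows that the vectors $(C\D(f_k,\Pi)-S(f_k))_{k\le K}$, for
$\Pi\in\mathcal K$, form a compact convex set. If this set did not meet
$[0,\infty)^K$, strict separation would give $\lambda_k\ge0$ such that
\[
\sum_k\lambda_k\{C\D(f_k,\Pi)-S(f_k)\}<0,\qquad\Pi\in\mathcal K.
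\]
This contradicts \eqref{eq:sum} for the functions $\sqrt{\lambda_k}f_k$. The
closed sets $\{\Pi\in\mathcal K:C\D(f,\Pi)\ge S(f)\}$, indexed by simple $f$,
therefore have the finite intersection property, and hence a common element. It
is $C$-optimal because simple functions are dense and Dirichlet forms are
continuous in $L^2(\mu)$.

Part (a) now follows from Lemma~\ref{lem:anchors}. For (b) we use the sparse
cover theorem of \citet{AP}: for any integer $q\ge1$, a graph with at most $n$
vertices has a family of clusters of radius at most $2q-1$ such that every
closed neighbourhood lies in a cluster, and every vertex lies in at most
$2qn^{1/q}$ clusters. Take $q=\lceil\log_2n\rceil$, and let $A(x)$ consist of
the centres of the clusters containing $x$. This gives $(4q,2q)$-anchors for
every induced subgraph.
\end{proof}

\subsection{Stopping rules and NUTS}\label{app:nuts}

We treat the two kernels together and denote either by $P_\star$. For
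$P_{\mathrm{mass}}$, the intervals $J_i$ are as before, $\omega\equiv1$, and we
set $\Delta=1$. For $P_{\mathrm{NUTS}}$, put $J_i=[i,i+1)$ and
$\omega=\varpi(z_i)$ on $J_i$, and identify a block with the union of its
intervals. In both cases $\int_{J_i}\omega=\varpi(z_i)$, and admissible real
intervals are defined from the $J_i$ as before.

Let $W(u)$ be the final window obtained from a point $u$ and the grid. By the
termination assumptions and shift invariance, for $\bar\Lambda$-almost every
$\Z$ it is almost surely bounded whenever $\omega(u)>0$ and $u$ is interior to
an admissible interval. It contains every admissible cell or block containing
$u$. Moreover $W(v)=W(u)$ for $v\in W(u)$, since the property defining a window
passes to sub-cells.

Fix $f\in L^2(\pi)$ and let $F=f(z_i)$ on $J_i$. Write $\bar F_W$ for the
$\omega$-weighted mean of $F$ on $W$. With $\mathbb E$ denoting expectation over
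the grid, define
\[
\gamma(u)^2=\mathbb E\big[\{F(u)-\bar F_{W(u)}\}^2\big]
\]
at the points $u$ just described, and $\gamma=0$ elsewhere. If $W(u)=W(v)$ with
probability at least $1/2$ for two such points, Minkowski's inequality on this
event gives
\begin{equation}\label{eq:local}
|F(u)-F(v)|\le\sqrt2\,\{\gamma(u)+\gamma(v)\}.
\end{equation}

\begin{lem}\label{lem:identity}
The selection rule $\varsigma$ of $P_\star$ makes $\Lambda(\dd\Z)\varsigma(k;\Z)$
invariant under $(\Z,k)\mapsto(\theta^k\Z,-k)$, and
$\D(f,P_\star)=\bar\Lambda\big(\int_{J_0}\omega\gamma^2\big)$.
\end{lem}

\begin{proof}
Both kernels draw $u$ uniformly from $J_0$, and then $v$ from $W(u)$ with
density proportional to $\omega$. Thus
\[
\varpi(z_0)\varsigma(k;\Z)=\mathbb E\int_{J_0}\int_{J_k}
\frac{\mathbf 1\{W(u)=W(v)\}\,\omega(u)\omega(v)}{\int_{W(u)}\omega}\,\dd v\,\dd u.
\]
The integrand is symmetric in $u$ and $v$, and the law of the grid is unchanged
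when the origin is moved to the left endpoint of $J_k$. So the right-hand side
is invariant under $(\Z,k)\mapsto(\theta^k\Z,-k)$. The first claim follows from
the shift invariance of $\bar\Lambda$.

Inserting a test function into the integrand shows in the same way that, at
stationarity, $(F(u),F(v),\bar F_W)$ and $(F(v),F(u),\bar F_W)$ have the same
law. Given $\Z$, $u$ and the grid, $F(v)$ has mean $\bar F_W$. The mean of
$\frac12\{F(u)-F(v)\}^2$ is therefore that of $\{F(u)-\bar F_W\}^2$, which is
the second claim.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:mass} and~\ref{thm:nuts}(a)]
By Lemma~\ref{lem:identity}, $P_{\mathrm{mass}}$ is reversible. It obeys $\A$
because its final cell is admissible.

Fix an integer $M\ge1$. For $u\in\bigcup_iJ_i$, let $\rho(u)$ be the supremum of
those $r\ge0$ for which $[u-r,u+r]$ is covered by an admissible window of at
most $M$ indices. The function $\rho$ is finite and $1$-Lipschitz.

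\smallskip\noindent\emph{Step 1: nearby points.}
We show that \eqref{eq:local} holds if $\omega(u)>0$ and
$0<|u-v|\le\rho(u)/4$. For $P_{\mathrm{mass}}$, choose $n$ with
$\rho(u)/2\le2^n<\rho(u)$. The cell of length $2^n$ containing $u$ is
admissible, and it contains $v$ with probability $1-|u-v|2^{-n}\ge1/2$.

For $P_{\mathrm{NUTS}}$, the ratio assumption gives $\omega(v)>0$. Let
$u\in J_i$, $v\in J_{i'}$ and $d=|i-i'|$. If $d=0$ then $F(u)=F(v)$. If $d=1$
then $\{i,i'\}$ is admissible, and it is a block with probability $1/2$. If
$d\ge2$ then $\rho(u)>4(d-1)$, so $\iv{i-4(d-1),i+4(d-1)}$ is admissible. The
least power of two with $2^n\ge2d$ is at most $4(d-1)$. The block of this length
containing $i$ is thus admissible, and it contains $i'$ with probability
$1-d2^{-n}\ge1/2$.

\smallskip\noindent\emph{Step 2: distant points.}
Let $u<v$ be interior points of their respective intervals $J_i$, with
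$\omega(u)>0$. Suppose that $[u,v]$ is covered by an admissible window of at
most $M$ indices. Then $\omega>0$ on $[u,v]$ and
\begin{equation}\label{eq:rho}
\rho(y)>(y-u)\wedge(v-y),\qquad y\in[u,v].
\end{equation}
Set $\kappa(y)=\int_u^y\rho^{-1}$ and $\lambda=\log(5/4)$. For $y<y'$ in
$[u,v]$, the Lipschitz property gives
$\kappa(y')-\kappa(y)\ge\log\{1+(y'-y)/\rho(y)\}$. Hence
$\kappa(y')-\kappa(y)\le\lambda$ implies $y'-y\le\rho(y)/4$.

For $\vartheta\in[0,1)$, subdivide $[u,v]$ at the points where
$\kappa\in\lambda(\vartheta+\mathbb Z)$. Apply Step~1 to each piece, sum, and
integrate over $\vartheta$. This yields
\[
|F(u)-F(v)|\le\sqrt2\,\{\gamma(u)+\gamma(v)\}
+\frac{2\sqrt2}\lambda\int_u^v\frac{\gamma(y)}{\rho(y)}\,\dd y.
\]
For $g\ge0$ define
\[
H_\pm g(u)=\int\mathbf 1\{0<\pm(y-u)<\rho(y)\}\,\frac{g(y)}{\rho(y)}\,\dd y.
\]
Splitting $[u,v]$ at its midpoint and using \eqref{eq:rho}, we find
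$\int_u^v\gamma/\rho\le H_+\gamma(u)+H_-\gamma(v)$. Therefore
\begin{equation}\label{eq:global}
|F(u)-F(v)|\le D(u)+D(v),\qquad
D=\sqrt2\,\gamma+\frac{2\sqrt2}\lambda\max\{H_+\gamma,H_-\gamma\}.
\end{equation}

\smallskip\noindent\emph{Step 3: the norm of $D$.}
The one-sided maximal function
$\psi^*(y)=\sup_{r>0}r^{-1}\int_{y-r}^y\psi$ of $\psi\ge0$ satisfies
$\|\psi^*\|_2\le2\|\psi\|_2$ \citep{HL}. By Fubini's theorem
$\int\psi\,H_+g\le\int g\,\psi^*$. So $H_+$ has norm at most $2$ on
$L^2(\mathbb R)$, and by symmetry so does $H_-$.

If $y$ contributes to $H_\pm g(u)$, then $u$ and $y$ are covered by one
admissible window of at most $M$ indices. In particular
$\omega(u)\le\Delta\omega(y)$, so that
$\sqrt\omega\,H_\pm\gamma\le\sqrt\Delta\,H_\pm(\sqrt\omega\,\gamma)$. Bounding
the square of the maximum in \eqref{eq:global} by the sum of squares, we obtain
for every $n\ge1$
\[
\sum_{i=1}^n\int_{J_i}\omega D^2\le
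c\,\Delta\sum_{i=1-M}^{n+M}\int_{J_i}\omega\gamma^2,\qquad
c=(\sqrt2+8/\lambda)^2<1400.
\]
On each side, the $i$th term is the $0$th term evaluated at $\theta^i\Z$.
Integrate with respect to $\bar\Lambda$, divide by $n$ and let $n\to\infty$. By
Lemma~\ref{lem:identity},
\begin{equation}\label{eq:norm}
\bar\Lambda\Big(\int_{J_0}\omega D^2\Big)\le1400\,\Delta\,\D(f,P_\star).
\end{equation}

\smallskip\noindent\emph{Step 4: comparison.}
For $\varpi(z_0)>0$, let $h(\Z)^2$ be the average of $D^2$ over $J_0$. The
left-hand side of \eqref{eq:norm} is $\Lambda(h^2)$. Let $\Z\sim\Lambda$ and let
$k$ be the index selected by $P\in\mathcal T(\A)$. Since $\theta^k\Z\sim\Lambda$,
both $\varpi(z_0)$ and $\varpi(z_k)$ are almost surely positive. On the event
$|k|<M$, averaging \eqref{eq:global} over $J_0\times J_k$ gives
\[
|f(z_0)-f(z_k)|\le h(\Z)+h(\theta^k\Z).
\]
This event therefore contributes at most
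$2\Lambda(h^2)\le2800\,\Delta\,\D(f,P_\star)$ to $\D(f,P)$. Letting
$M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nuts}(b) and (c)]
For (b), let $k\ne0$ and choose $n$ with $2|k|\le2^n<4|k|$. The block of length
$2^n$ containing $0$ is admissible, and contains $k$ with probability at least
$1/2$. Write $\gamma_0(\Z)$ for the value of $\gamma$ in the interior of $J_0$.
Almost surely $\varpi(z_0)\varpi(z_k)>0$, and \eqref{eq:local} gives
\[
\tfrac12\{f(z_0)-f(z_k)\}^2\le2\{\gamma_0(\Z)^2+\gamma_0(\theta^k\Z)^2\}.
\]
Take expectations and use Lemma~\ref{lem:identity}.

For (c), let $Q$ be the cyclic shift on $\{0,1,2,3\}$, $\nu$ the counting
measure and $\varpi\propto(1,\Delta,1,\Delta)$. Admit the sequence $(0)$ and the
contiguous subsequences of $(1,2,3)$, and flag all other sequences of lengths
$2,4,8,\ldots$. A block of length at least four contains the state $0$, and so
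has a flagged sub-block of length two. Hence all windows have length two, and
NUTS never moves between $1$ and $3$. For $f=\mathbf 1_{\{1\}}$, reversibility
gives
\[
0<\D(f,P_{\mathrm{NUTS}})\le\pi(\{0,2\})=\frac1{\Delta+1}.
\]
The kernel which swaps $1$ and $3$ through the window $(1,2,3)$ obeys the rule,
and its Dirichlet form at $f$ is $\Delta/(2\Delta+2)$.
\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:bps}]
Given a window $B$, write $w_i=\varpi(z_i)$ and $w_B=\sum_{i\in B}w_i$. Let
$\bar f_B$ be the weighted mean of the $f(z_i)$, and
$V_B=\sum_{i\in B}w_i\{f(z_i)-\bar f_B\}^2$. Thus $V_B$ is the unnormalized
Dirichlet form of selection proportional to $w$. Let $U_B$ be that of biased
progressive sampling.

If $B$ has halves $B_1,B_2$ with $q=w_{B_2}/w_{B_1}\le1$, that rule always moves
from $B_2$ to $B_1$, and moves from $B_1$ to $B_2$ with probability $q$. In
either case the new index is drawn proportionally to $w$. Otherwise the rule is
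applied recursively in $B_1$. It is reversible for $w$, and
\[
U_B=qV_{B_1}+V_{B_2}+w_{B_2}(\bar f_{B_1}-\bar f_{B_2})^2+(1-q)U_{B_1},
\]
with terms involving a half of zero weight omitted. On the other hand
\[
V_B=V_{B_1}+V_{B_2}+\frac{w_{B_1}w_{B_2}}{w_B}(\bar f_{B_1}-\bar f_{B_2})^2.
\]
Induction on the size of $B$ gives $U_B\ge V_B$. By the symmetry used in
Lemma~\ref{lem:identity}, at stationarity the current state is distributed
within its window proportionally to $w$. The two Dirichlet forms are therefore
the expectations of $U_B/w_B$ and $V_B/w_B$, and the claim follows.
\end{proof}

\end{document}
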